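\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\Pj}{\bm{\Pi}}
\newcommand{\Gm}{\bm{\Gamma}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\err}{\operatorname{err\,rate}(\hat{\bm\sigma},\bm\sigma^*)}

\title{Matrix Shuffling Does Not Amplify Edge Privacy:\\ A Counterexample and Corrected Guarantees for Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

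\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Koskela, Seif, Poor and Goldsmith, according to which randomly relabeling a graph after $\eps_0$-randomized response drives the edge privacy loss to zero as the number of nodes $n$ grows. We set out to simplify its proof, but the theorem is false, so no proof at full strength exists. A short argument on the graph $K_{2,n-2}$ shows that the loss stays at $\eps_0-o(1)$. The $\tilde O(1/n)$ misclassification rate derived from the theorem also fails, and no edge-private algorithm attains it in the stated generality. We then give an elementary proof that a different mechanism does attain this rate when the clusters are balanced and uniformly tight in the spectral embedding.
\end{abstract}

\section{Introduction}

Edge differential privacy (DP) asks that the result of a network analysis reveal little about any one relationship. The simplest way to obtain it is randomized response (RR), which flips each pair of nodes independently \citep{warner}. At a constant privacy level, however, RR flips a constant fraction of all pairs, and this overwhelms the spectrum of a sparse graph.

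\citet{kspg}, henceforth KSPG, propose to flip far fewer pairs and then permute the nodes at random. Their Theorem~4.1 asserts that the permutation amplifies privacy as much as shuffling $n$ separate reports does. Their headline clustering rate follows from this assertion. We show that both are incorrect, and we prove statements that can take their place.

\textbf{Related Work.} Amplification by shuffling holds for separately randomized records \citep{fmt}, and nothing here affects that result. Nodes of an anonymized graph, on the other hand, can often be recognized from their degrees or surroundings \citep{bdk,hay}. Our counterexample is a quantitative use of this old observation. The closest warning is due to \citet[Section~4.1]{imola}, who point out that shuffled noisy neighbor lists are easy to re-identify. \citet{ca26} show that a very low flip probability does suffice if the noisy graph is read only through degree counts on large disjoint stars. We know of no earlier refutation of the KSPG theorem.

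On the accuracy side, \citet{hehir} analyze spectral clustering after debiased RR in block models, and \citet{hfp} cluster well-clustered graphs privately by semidefinite programming. The work closest to our positive result is that of \citet{dn}. They privately estimate the eigengap and the coherence, and then perturb the eigenprojector. We follow their plan, with a stability test in the style of \citet{dl}. We apply the projector to a few Gaussian vectors, as \citet{ss} do, which lets us control every row of the embedding.

\textbf{Our Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item \textbf{The privacy of matrix shuffling.} For $\eps_0$ bounded away from zero, the mechanism has the privacy of plain RR up to an exponentially small term (Theorem~\ref{thm:privacy}). The proof uses one event and one Chernoff bound.
\item \textbf{A lower bound for all mechanisms.} On some graphs where the claimed rate is $O(\log^2 n/n)$, every edge-DP algorithm has constant expected error (Theorem~\ref{thm:lower}).
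\item \textbf{Corrected accuracy guarantees.} We record a valid bound for RR (Theorem~\ref{thm:rr}), and we recover the claimed rate under additional hypotheses with another mechanism (Theorem~\ref{thm:sketch}). One trace inequality replaces both the Davis--Kahan theorem and Procrustes alignment.
\end{enumerate}
Table~\ref{tab:summary} compares these results with the original claims. All proofs are in the Appendix, and none uses a lemma of KSPG.

\section{Problem Statement \& Preliminaries}

Let $\A$ be the adjacency matrix of a simple graph on $[n]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.\footnote{KSPG also write $\lambda_n\ge0$. As $\operatorname{tr}\A=0$, this would force $\A=0$, so we read it as a misprint.} A ground truth $\bm\sigma^*\in[k]^n$ divides the nodes into nonempty clusters $C_1,\dots,C_k$, where $2\le k<n$. The smallest has size $n_{\min}$.

Put $\Delta_k=\lambda_k-\lambda_{k+1}$. Let $\U\in\mathbb R^{n\times k}$ hold $k$ leading orthonormal eigenvectors, let $\uu_i$ be its $i$th row, and let $\cc_r$ be the mean of the rows in $C_r$. We call $\Pj=\U\U^\top$ a top-$k$ projector of $\A$. KSPG use the quantities
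\[
\Delta_\star=\min_{r\ne s}\|\cc_r-\cc_s\|,\qquad
r_\star^2=\max_r\frac1{|C_r|}\sum_{i\in C_r}\|\uu_i-\cc_r\|^2 .
\]
We also need the uniform radius $r_\infty=\max_i\|\uu_i-\cc_{\sigma_i^*}\|\ge r_\star$ and the largest row norm $h=\max_i\|\uu_i\|=\max_i\|\Pj\e_i\|$. Accuracy statements assume $\Delta_k,\Delta_\star>0$.

\begin{definition}[Error rate]
For $\hat{\bm\sigma}\in[k]^n$, $\err$ is the fraction of nodes on which the two labelings differ, minimized over renamings of the $k$ labels.
\end{definition}

\begin{definition}[Edge DP]
Random variables $X,X'$ are \emph{$(\eps,\delta)$-close} if $\Pr(X\in\mathcal S)\le e^\eps\Pr(X'\in\mathcal S)+\delta$ for every event $\mathcal S$, and likewise with $X$ and $X'$ exchanged. Two graphs on $[n]$ are \emph{neighbors} if they differ in one edge. An algorithm is \emph{$(\eps,\delta)$-edge DP} if its outputs on any two neighbors are $(\eps,\delta)$-close.
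\end{definition}

\section{General Framework: Perturbation of Projectors}

Our two accuracy guarantees rest on the following lemmas; the counterexamples do not need them. The first is a form of the curvature lemma of \citet{vulei}. Here $\langle\cdot,\cdot\rangle$ is the trace inner product.

\begin{lemma}[Trace inequality]\label{lem:trace}
Let $\Pj,\Pj'$ be top-$k$ projectors of real symmetric matrices $\A,\A'$, and let $\Delta_k$ be the eigengap of $\A$. Then
\[
\tfrac12\Delta_k\|\Pj'-\Pj\|_F^2\le\langle\A'-\A,\Pj'-\Pj\rangle .
\]
\end{lemma}

The second bounds the effect of one edge. \citet{dn} obtain a bound of this kind from Wedin's theorem; we deduce it from Lemma~\ref{lem:trace}.

\begin{lemma}[Edge sensitivity]\label{lem:sens}
If $\A,\A'$ are neighbors and $\Delta_k\ge8$, then $\|\Pj'-\Pj\|_F\le16h/\Delta_k$.
\end{lemma}

\section{Matrix Shuffling Mechanism}

\begin{definition}[Matrix shuffling]
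Fix $\eps_0>0$ and $\mu=1/(e^{\eps_0}+1)$. Form $\widetilde\A$ from $\A$ by flipping each unordered pair independently with probability $\mu$. Release $\M(\A)=\mathbf P\widetilde\A\mathbf P^\top$, where $\mathbf P$ is an independent uniform permutation matrix.
\end{definition}

\textbf{Privacy.} Theorem~4.1 of KSPG claims that, whenever $e^{\eps_0}\le n/(8\log(2/\delta))-1$, the mechanism $\M$ is $(\eps,\delta)$-edge DP with
\begin{equation}\label{eq:claimP}
e^\eps\le1+(e^{\eps_0}-1)\left(\frac{4\sqrt{2\log(4/\delta)}}{\sqrt{(e^{\eps_0}+1)n}}+\frac4n\right).
\end{equation}
Consider, however, two hubs joined to all other nodes. After flipping and relabeling, they are very likely still the only nodes of degree above $n/2$. An observer can therefore find them and read the noisy bit between them. This gives the following result.

\begin{theorem}[No amplification]\label{thm:privacy}
Let $n\ge5$, $\eps\ge0$, $\delta\in[0,1]$ and $\rho=8n\,(4\mu(1-\mu))^{(n-4)/2}$. Then $\M$ is $(\eps,\delta)$-edge DP
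\[
\text{if}\quad e^\eps\ge\frac{1-\mu-\delta}{\mu},
\qquad\text{and only if}\quad e^\eps\ge\frac{1-\mu-\delta-\rho}{\mu+\rho}.
\]
\end{theorem}

For a concrete contradiction, take $n=2000$, $\delta=n^{-2}$ and $e^{\eps_0}=3$. The hypothesis of \eqref{eq:claimP} holds, since $n/(8\log(2/\delta))-1>14$, and \eqref{eq:claimP} gives $e^\eps<1.52$. But $\mu=1/4$ and $\rho<10^{-100}$, so Theorem~\ref{thm:privacy} requires $e^\eps>2.99$.

More generally, $\rho/\mu\le32n(4\mu(1-\mu))^{(n-6)/2}$ tends to zero uniformly for $\eps_0$ bounded away from zero. In that range, as $n\to\infty$ and $\delta\to0$, every valid guarantee has
\begin{equation}\label{eq:noamp}
\eps\ge\eps_0-o(1).
\end{equation}
This includes the choice $\eps_0\sim\log n$, for which KSPG claim a constant $\eps$.

\textbf{The faulty step.} For a differing pair $\{i,j\}$, Appendix~F of KSPG reveals the new position of $j$ and keeps only that column of the output. The entries outside that row and column are dropped because they have the same law under both inputs. Equal marginal laws do not justify this. The dropped entries are permuted by the same permutation as the column, so they can reveal where $i$ has gone. In our example the degrees do so.

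\textbf{Accuracy.} From \eqref{eq:claimP}, Lemma~K.1 of KSPG derives that, under $(\eps,\delta)$-edge DP and with probability at least $1-\eta$,
\begin{equation}\label{eq:claimR}
\err=O\!\left(\frac{k}{\Delta_k^2(\Delta_\star/2-r_\star)^2}\cdot
\frac{\log(1/\delta)\log(n/\eta)}{n(e^\eps-1)^2}\right).
\end{equation}
Changing the mechanism cannot rescue this bound in full, even for uniformly tight clusters.

\begin{theorem}[Lower bound for every mechanism]\label{thm:lower}
Let $m\ge4$ be an integer and $n=402m+1$. There is a family of graphs on $[n]$, each with a ground truth of $k=3$ clusters, satisfying
\[
\Delta_3=\sqrt m,\qquad\Delta_\star\ge1/\sqrt{2m},\qquad r_\infty\le\Delta_\star/10,
\]
such that every $(\eps,\delta)$-edge DP algorithm has expected error rate at least $e^{-\eps}(1-2\delta)/806$ on some member.
\end{theorem}

On this family $\Delta_3^2(\Delta_\star/2-r_\star)^2\ge0.08$. With $\eps=1$, $\delta=n^{-2}$ and $\eta=1/n$, the bound \eqref{eq:claimR} would give expected error $O(\log^2n/n)$, a contradiction.

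It does not help to keep the permutation secret and undo it only for scoring. If $\M$ is $(1,n^{-2})$-edge DP, then \eqref{eq:noamp} forces $\eps_0\le2$ for large $n$. The labeling being scored is a randomized function of $\widetilde\A$, hence $(2,0)$-edge DP, and Theorem~\ref{thm:lower} applies to it.

\section{Corrected Mechanisms}

\subsection{Debiased Randomized Response}

Theorem~4.2 of KSPG concerns accuracy alone. For fixed $\mu$ and $\eta$, it bounds the error rate of spectral $k$-means after RR by $O\bigl(k\log n/(\Delta_k^2(\Delta_\star/2-r_\star)^2)\bigr)$. This also needs correction, because its proof uses the average radius $r_\star$ as a bound for every row.

\begin{example}\label{ex:radius}
Take two disjoint cliques of size $m$, a multiple of $10$. Then $\Delta_2=m$, and the embedding has two points at distance $d=\sqrt{2/m}$. The partition into cliques has $\Delta_\star=d$ and $r_\star=0$. Exchanging $m/10$ nodes from each side gives a second partition, with $\Delta_\star=0.8d$ and $r_\star=0.3d$. With $\eta=1/3$, the claimed bound would put one output within $O(\log n/n)$ of both partitions with probability at least $1/3$. But the partitions are at distance $1/10$.
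\end{example}

The following valid bound uses the debiasing of \citet{hehir} and the $k$-means argument of \citet{lr}; we claim no novelty for it. Let $\mathbf J$ be the all-ones matrix.

\begin{theorem}[Spectral $k$-means after debiasing]\label{thm:rr}
For $\eta\in(0,1)$, put $\ell=\log(2n/\eta)$,
\[
t=\sqrt{2(n-1)\mu(1-\mu)\ell}+\tfrac23\ell,\qquad
\beta=\frac{32}{\Delta_\star^2}\left(r_\star^2+\frac{8kt^2}{n(1-2\mu)^2\Delta_k^2}\right).
\]
Let $\hat{\bm\sigma}$ be an optimal $k$-means clustering of the rows of the top-$k$ eigenvector matrix of $\widetilde\A-\mu(\mathbf J-\mathbf I)$. This algorithm is $(\eps_0,0)$-edge DP. If $n\beta<n_{\min}$, then $\err\le\beta$ with probability at least $1-\eta$.
\end{theorem}

\subsection{Noisy Projector Sketch}

To gain the factor $1/n$ in \eqref{eq:claimR}, we add noise after computing the eigenspace. Given $\eps\in(0,2]$ and $\delta,\eta\in(0,1/2]$, set
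\[
\eps_1=\frac\eps3,\qquad\delta_1=\frac\delta4,\qquad
T=1+\frac{\log(1/\delta_1)}{\eps_1},\qquad
p=\Bigl\lceil11\log\frac{n^2}{\delta_1\eta}\Bigr\rceil .
\]
Let $\xi_1,\xi_2$ have density proportional to $e^{-\eps_1|x|}$ on $[-T,T]$; this is truncated Laplace noise \citep{geng}. Let $\Gm,\mathbf W\in\mathbb R^{n\times p}$ have standard Gaussian entries. All these variables are independent.

\medskip\noindent\textbf{Mechanism.}
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item If $\Delta_k+2\xi_1<22T$, return the constant labeling.
\item Put $s=16h/\Delta_k$ and $\hat s=s\exp(1+\xi_2/T)$.
\item Form $\Y=\Pj\Gm+\bar\sigma\mathbf W$, where $\bar\sigma=2\hat s\sqrt{p\log(2/\delta_1)}/\eps_1$.
\item Apply single linkage: join pairs of rows of $\Y$ in order of increasing distance until $k$ connected components remain, and return these.
\end{enumerate}

\begin{theorem}[Clustering from the noisy sketch]\label{thm:sketch}
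This mechanism is $(\eps,\delta)$-edge DP on all graphs. There is an absolute constant $C$ such that, if $r_\infty\le\Delta_\star/10$ and
\begin{equation}\label{eq:B}
B:=C\,\frac{h^2\log(1/\delta)\log(n/(\delta\eta))}{\eps^2\Delta_k^2\Delta_\star^2}\le1,
\end{equation}
it recovers the clusters exactly with probability at least $1-\eta$. Consequently, whenever $r_\infty\le\Delta_\star/10$, with probability at least $1-\eta$,
\begin{equation}\label{eq:rate}
\err=O\!\left(\frac{\log(1/\delta)\log(n/(\delta\eta))}{n_{\min}\,\eps^2\Delta_k^2\Delta_\star^2}\right).
\end{equation}
\end{theorem}

\subsection{Comparison with the Original Claims}

Since $e^\eps-1\le4\eps$ on $(0,2]$, the bound \eqref{eq:rate} implies \eqref{eq:claimR} when $n_{\min}=\Omega(n/k)$ and $\delta\ge n^{-O(1)}$. Neither hypothesis on the clusters can simply be deleted. Theorem~\ref{thm:lower} has tight clusters that are not balanced. Example~\ref{ex:radius}, whose argument applies to any algorithm, has balanced clusters that are not uniformly tight.

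\begin{table}[h]
\centering\small
\caption{Three claims of KSPG and their replacements.}\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Claim} & \textbf{Counterexample} & \textbf{Replacement}\\
\midrule
Amplification (their Theorem 4.1) & Two hubs & Theorem~\ref{thm:privacy}\\
RR accuracy (their Theorem 4.2) & Two cliques (Example~\ref{ex:radius}) & Theorem~\ref{thm:rr}\\
Private $\tilde O(1/n)$ rate (their Lemma K.1) & Star and cliques (Theorem~\ref{thm:lower}) & Theorem~\ref{thm:sketch}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

The amplification theorem for matrix shuffling is false. The privacy levels that KSPG derive from it, for gap detection and in their experiments, are therefore unjustified. Their clustering rate can be reached by a noisy sketch of the eigenprojector, under hypotheses stronger than theirs. We have not optimized the constant $1/10$ in these hypotheses, and the sketch needs a trusted curator. Theorem~\ref{thm:privacy} also leaves open whether relabeling helps when $\eps_0=O(\sqrt{\log n/n})$, where $\rho$ need not be small.

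\appendix

\section{Standard Tools}

Theorems~\ref{thm:privacy} and~\ref{thm:lower} use nothing from this appendix. The other two theorems use Weyl's inequality $|\lambda_a(\A)-\lambda_a(\A')|\le\|\A-\A'\|_2$ and the following facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Composition} \citep[Proposition~2.1 and Appendix~B]{dr}. Applying the same randomized map to two variables preserves closeness. If the $j$th terms of two finite random sequences are $(\eps_j,\delta_j)$-close given any common value of the earlier terms, then the sequences are $(\sum_j\eps_j,\sum_j\delta_j)$-close.

\item \emph{Gaussian mechanism} \citep[Theorem~A.1]{dr}. Let $\eps,\delta\in(0,1)$. The laws $\mathcal N(\mathbf x,\bar\sigma^2\mathbf I)$ and $\mathcal N(\mathbf x',\bar\sigma^2\mathbf I)$ are $(\eps,\delta)$-close if $\bar\sigma\ge\|\mathbf x-\mathbf x'\|\sqrt{2\log(2/\delta)}/\eps$.

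\item \emph{Matrix Bernstein} \citep[Theorem~1.4]{tropp}. Let $\Z$ be a sum of independent, centered, symmetric $n\times n$ matrices of norm at most $1$, and let $v=\|\mathbb E\Z^2\|_2$. Then $\Pr(\|\Z\|_2\ge t)\le2n\exp(-t^2/(2v+2t/3))$ for $t>0$.

\item \emph{Gaussian sketches.} Let $\Gm\in\mathbb R^{n\times p}$ be standard Gaussian, let $\mathbf M\ne0$ be a fixed matrix with $n$ columns, and put $X=\|\mathbf M\Gm\|_F^2/\|\mathbf M\|_F^2$. Each of the events $X>2p$ and $X<p/2$ has probability at most $e^{-p/11}$. In particular, this holds for $X\sim\chi^2_p$.

Indeed, by the singular value decomposition, $X$ is a convex combination of $\chi_p^2$ variables. Convexity gives $\mathbb Ee^{\theta X}\le(1-2\theta)^{-p/2}$ for $\theta<1/2$. Markov's inequality with $\theta=1/4$ and $\theta=-1/2$ gives the bounds $(2/e)^{p/2}$ and $(e/4)^{p/4}$, both at most $e^{-p/11}$.

\item \emph{Truncated Laplace noise.} If $|a-a'|\le1$, then $a+\xi_1$ and $a'+\xi_1$ are $(\eps_1,\delta_1)$-close.

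Indeed, on their common support the densities are within a factor $e^{\eps_1}$. The mass of either outside it is at most
\[
\Pr(\xi_1>T-1)=\frac{e^{\eps_1}-1}{2(e^{\eps_1T}-1)}\le e^{-\eps_1(T-1)}=\delta_1 .
\]
\end{enumerate}

\section{Proof of Lemma~\ref{lem:trace}}

\begin{proof}
Extend the columns of $\U$ to an orthonormal eigenbasis $\mathbf v_1,\dots,\mathbf v_n$ of $\A$. The numbers $q_a=\mathbf v_a^\top\Pj'\mathbf v_a$ lie in $[0,1]$ and sum to $k$, so
\[
\sum_{a>k}q_a=\sum_{a\le k}(1-q_a)=k-\langle\Pj,\Pj'\rangle=\tfrac12\|\Pj'-\Pj\|_F^2 .
\]
Hence
\[
\langle\A,\Pj-\Pj'\rangle=\sum_{a\le k}\lambda_a(1-q_a)-\sum_{a>k}\lambda_aq_a\ge\tfrac12\Delta_k\|\Pj'-\Pj\|_F^2 .
\]
Exchanging the two matrices gives $\langle\A',\Pj'-\Pj\rangle\ge0$. Add the two inequalities.
\end{proof}

\section{Proof of Lemma~\ref{lem:sens}}

\begin{proof}
Let $\{i,j\}$ be the differing pair, $\D=\Pj'-\Pj$ and $d=\|\D\|_F$. Expanding $(\Pj+\D)^2=\Pj+\D$ gives $\D=\Pj\D+\D\Pj+\D^2$, so $|D_{ij}|\le2hd+d^2$ by Cauchy--Schwarz. Lemma~\ref{lem:trace} now gives
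\[
\tfrac12\Delta_kd^2\le2|D_{ij}|\le4hd+2d^2 .
\]
Thus $d\le8h/(\Delta_k-4)\le16h/\Delta_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:privacy}}

\begin{proof}
\emph{Necessity.} Let $\A_0$ be the complete bipartite graph with parts $\{1,2\}$ and $\{3,\dots,n\}$, and let $\A_1$ be $\A_0$ plus the edge $\{1,2\}$. Let $\mathcal S$ be the set of graphs having an edge whose endpoints both have degree above $n/2$. This set is invariant under relabeling, so $\M(\A)\in\mathcal S$ exactly when $\widetilde\A\in\mathcal S$.

Let $F_v\sim\mathrm{Bin}(n-1,\mu)$ count the flipped pairs containing $v$. Since $e^{\eps_0}=(1-\mu)/\mu$, Markov's inequality for $e^{\eps_0F_v}$ gives
\[
\Pr\Bigl(F_v\ge\frac{n-4}2\Bigr)\le\Bigl(\frac\mu{1-\mu}\Bigr)^{(n-4)/2}(2-2\mu)^{n-1}
\le8\,(4\mu(1-\mu))^{(n-4)/2}.
\]
So with probability at least $1-\rho$, every $F_v$ is below $(n-4)/2$. In that case, under either input, nodes $1$ and $2$ have noisy degree at least $n-2-F_v>n/2$, and every other node has noisy degree at most $2+F_v<n/2$. Then $\widetilde\A\in\mathcal S$ exactly when $\widetilde A_{12}=1$. Therefore
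\[
\Pr(\M(\A_1)\in\mathcal S)\ge1-\mu-\rho,\qquad\Pr(\M(\A_0)\in\mathcal S)\le\mu+\rho,
\]
and edge DP requires $1-\mu-\rho\le e^\eps(\mu+\rho)+\delta$.

\emph{Sufficiency.} For two fixed neighbors, the output is the same randomized function of the noisy bit at the differing pair. That bit is $\mathrm{Bern}(1-\mu)$ for one input and $\mathrm{Bern}(\mu)$ for the other. These laws are $(\eps,\delta)$-close when $1-\mu\le e^\eps\mu+\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The second half of the proof adapts the disjoint-pairs argument that \citet[Theorem~6.1]{ca22} use for correlation clustering.

\begin{proof}
\emph{The family.} Take a hub, nodes $a_1,b_1,\dots,a_m,b_m$, and two disjoint cliques of size $200m$. For $x\in\{0,1\}^m$, form $G_x$ by joining the hub to $a_j$ if $x_j=0$ and to $b_j$ if $x_j=1$. Thus $G_x$ consists of a star with $m$ leaves, $m$ isolated nodes and the two cliques. Let $C_1$ be the hub, $C_2$ the leaves and $C_3$ everything else.

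The four largest eigenvalues are $200m-1$, $200m-1$, $\sqrt m$ and $0$, so $\Delta_3=\sqrt m$. Put $\alpha=1/\sqrt{200m}$. In the basis of Perron vectors of the cliques and the star, the rows of $\U$ are
\[
\e_3/\sqrt2\ \text{ on }C_1,\qquad\e_3/\sqrt{2m}\ \text{ on }C_2,\qquad
\alpha\e_1,\ \alpha\e_2\text{ or }\mathbf 0\ \text{ on }C_3 .
\]
As $m\ge4$, the third coordinates give $\Delta_\star\ge1/\sqrt{2m}=10\alpha$. Also $\cc_3=(z,z,0)$ with $0\le z\le\alpha/2$, so $r_\infty\le\alpha$.

\emph{The error.} Choose $x$ uniformly, and fix distinct clique nodes $w_1,\dots,w_m$. The nodes $a_j,w_j$ share a true cluster exactly when $x_j=1$. Call this pair \emph{wrong} if the algorithm puts them together when $x_j=0$, or apart when $x_j=1$.

Fix $j$ and the other coordinates of $x$. Let $q_0$ and $q_1$ be the probabilities that $a_j,w_j$ are put together when $x_j=0$ and when $x_j=1$. Let $q$ be this probability when the hub is joined to neither $a_j$ nor $b_j$. That graph is a neighbor of the other two, so
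\[
q\le e^\eps q_0+\delta,\qquad1-q\le e^\eps(1-q_1)+\delta .
\]
Adding shows that the pair is wrong with probability $(q_0+1-q_1)/2\ge e^{-\eps}(1-2\delta)/2$.

The $m$ pairs are disjoint, and a wrong pair contains a misclassified node however the labels are renamed. Since $m/n\ge1/403$, the expected error rate averaged over $x$ is at least $e^{-\eps}(1-2\delta)/806$. Some $x$ attains at least this average.
\end{proof}

\section{Proof of Theorem~\ref{thm:rr}}

\begin{proof}
The output is a function of $\widetilde\A$, which is $(\eps_0,0)$-edge DP. Write $\widetilde\A-\mu(\mathbf J-\mathbf I)=(1-2\mu)\A+\Z$. The matrix $\Z$ is symmetric with zero diagonal. Its entries above the diagonal are independent, centered, bounded by $1$ and of variance $\mu(1-\mu)$. So $\mathbb E\Z^2=(n-1)\mu(1-\mu)\mathbf I$, and (F3) gives $\|\Z\|_2\le t$ with probability at least $1-\eta$. Assume this event.

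Let $\widehat\Pj$ be the projector onto the computed eigenvectors, a top-$k$ projector of $\A+\Z/(1-2\mu)$. The matrix $\D=\widehat\Pj-\Pj$ has rank at most $2k$, so $\langle\Z,\D\rangle\le t\sqrt{2k}\|\D\|_F$. By Lemma~\ref{lem:trace},
\[
\|\D\|_F^2\le\frac{8kt^2}{(1-2\mu)^2\Delta_k^2}.
\]
The rows of a projector are an isometric image of the rows of its eigenvector matrix, so $\hat{\bm\sigma}$ is also optimal for the rows of $\widehat\Pj$. Form $\mathbf K$ by averaging the rows of $\widehat\Pj$ over the estimated clusters, and $\mathbf K^*$ by averaging the rows of $\Pj$ over the true clusters. Optimality gives $\|\mathbf K-\widehat\Pj\|_F\le\|\mathbf K^*-\widehat\Pj\|_F$, and hence
\[
\|\mathbf K-\mathbf K^*\|_F^2\le4\|\widehat\Pj-\mathbf K^*\|_F^2\le8(\|\D\|_F^2+nr_\star^2)\le n\beta\Delta_\star^2/4 .
\]
Call a node good if its rows in $\mathbf K$ and $\mathbf K^*$ are less than $\Delta_\star/2$ apart. At most $n\beta<n_{\min}$ nodes are not good, so each true cluster has a good node. Good nodes of different true clusters have different rows in $\mathbf K$, and so different labels. As there are only $k$ labels, the good nodes of each cluster share one label. After renaming, all good nodes are correct.
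\end{proof}

\section{Proof of Theorem~\ref{thm:sketch}}

\begin{proof}
\emph{Privacy.} Fix neighbors $\A,\A'$, and mark the quantities of $\A'$ with primes. Weyl's inequality gives $|\Delta_k-\Delta_k'|\le2$. If both gaps are below $20T$, both runs stop at step~1. Otherwise both gaps are at least $18T$, and we show that even releasing the triple $(\Delta_k+2\xi_1,\hat s,\Y)$ is private. The output is a function of this triple.

The first terms are $(\eps_1,\delta_1)$-close by (F5).

For the second terms, let $\D=\Pj'-\Pj$. Lemma~\ref{lem:sens}, applied in both directions, gives $\|\D\|_F\le\min(s,s')$. Hence $h'\le h+s=h(1+16/\Delta_k)$, and
\[
\log\frac{s'}s=\log\frac{h'}h+\log\frac{\Delta_k}{\Delta_k'}\le\frac{16}{\Delta_k}+\frac2{\Delta_k'}\le\frac1T .
\]
By symmetry $|T\log s-T\log s'|\le1$. Since $T\log\hat s=T\log s+T+\xi_2$, the second terms are $(\eps_1,\delta_1)$-close by (F5).

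For the third terms, fix a value of $\hat s$ that is possible under either input. It is at least $\min(s,s')\ge\|\D\|_F$. By (F4), $\|\D\Gm\|_F\le\sqrt{2p}\,\hat s$ except with probability at most $\delta_1$. For each such $\Gm$, (F2) makes $\Y$ and $\Y'$ $(\eps_1,\delta_1)$-close. Averaged over $\Gm$, they are $(\eps_1,2\delta_1)$-close. By (F1), the total is $(3\eps_1,4\delta_1)=(\eps,\delta)$.

\emph{Exact recovery.} Assume \eqref{eq:B} with $C$ large. We have $\Delta_\star\le2h$ and $T\le12\log(1/\delta)/\eps$. Therefore $\Delta_k\ge\sqrt C\log(1/\delta)/(2\eps)\ge24T$, and step~1 never stops the run. Also $\hat s\le e^2s$ and $p=O(\log(n/(\delta\eta)))$, so
\[
\bar\sigma\le\frac{96e^2h\sqrt{p\log(8/\delta)}}{\eps\Delta_k}\le\frac{\Delta_\star}4 .
\]
Given $\hat s$, the difference of rows $i\ne j$ of $\Y$ has law $\mathcal N\bigl(\mathbf 0,(\|\uu_i-\uu_j\|^2+2\bar\sigma^2)\mathbf I_p\bigr)$. The distance $\|\uu_i-\uu_j\|$ is at most $0.2\Delta_\star$ within a cluster and at least $0.8\Delta_\star$ between clusters. By (F4) and a union bound, with probability at least $1-n^2e^{-p/11}\ge1-\eta$, all squared distances between rows of $\Y$ are
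\[
\le p(0.08\Delta_\star^2+4\bar\sigma^2)\ \text{ within clusters},\qquad
\ge p(0.32\Delta_\star^2+\bar\sigma^2)\ \text{ between clusters}.
\]
The first bound is smaller than the second, because $3\bar\sigma^2\le\frac3{16}\Delta_\star^2<0.24\Delta_\star^2$. Single linkage therefore returns the true clusters.

\emph{The rate.} With probability at least $1-\eta$ the error rate is at most $B$: it is zero if $B\le1$, and it never exceeds $1$. Finally, $\|\cc_r\|=\|\U^\top\mathbf 1_{C_r}\|/|C_r|\le n_{\min}^{-1/2}$ for every $r$. Hence $\Delta_\star\le2n_{\min}^{-1/2}$ and $h\le n_{\min}^{-1/2}+r_\infty\le1.2\,n_{\min}^{-1/2}$. Substituting this into $B$ gives \eqref{eq:rate}.
\end{proof}

\end{document}
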